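# Quantum population coding without energy constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many qubits are needed to store $n$ identically prepared systems with worst-case trace-distance error $\epsilon$, when classical memory is free and the family of states is unbounded. For pure Gaussian states of $m$ modes, with arbitrary displacement and squeezing, there is a sharp threshold. If $n\le m$, every protocol with a finite quantum memory has error one. If $n\ge m+1$, the cost at small error is $\log(1/\epsilon)+1/\sqrt{n\epsilon}$, up to factors depending only on $m$. For fixed $n$, the order $\epsilon^{-1/2}$ also holds for mixed Gaussian states, with $n\ge m+1$ if the temperature is bounded and $n\ge144m$ if it is not. We also treat every regular family of pure states, meaning roughly that overlaps decay exponentially with distance and volumes grow at most exponentially. Once $n$ exceeds a constant, the cost is the logarithm of a classical localization number of the parameter space, up to constant factors in $\epsilon$ and an additive $O(\log(1/\epsilon))$. The cost is therefore governed by large-scale geometry, and can be infinite for a locally one-dimensional family.

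## I. Introduction

In quantum population coding, an unknown parameter $\theta$ is carried by the state $\rho_\theta^{\otimes n}$, which has to be stored and later retrieved. Building on earlier protocols [2], [3], Yang, Bai, Chiribella and Hayashi [1] showed that a generic qudit family with $f$ parameters needs a memory of size $(f/2)\log n$, and that the same holds for displaced thermal states. Most of this memory can be classical. Their protocol reaches an error polynomially small in $n$ with $\delta\log n$ qubits per quantum parameter, and they proved that the qubits cannot be removed altogether. Later work treated shallow-circuit states [4] and found the additive constant in the total memory for a known spectrum [5].

These results concern bounded families, where many copies make the problem locally flat. They suggest that the quantum cost is always a few qubits per parameter, growing logarithmically with the inverse error. The natural test is the family of all Gaussian states, which is unbounded. Can its members be stored in finitely many qubits, with no promise on their energy?

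The available evidence is negative. At any finite entanglement, the fidelity of standard teleportation [6] tends to zero as the input squeezing grows [7]. So does the best classical fidelity for a squeezed state of unknown orientation and displacement [8]. Benchmarks are known for classical memories and certain ensembles of pure single-mode Gaussian states [9], and for finite-dimensional quantum memories and coherent states [10]. On the positive side, Gaussian tomography was recently shown to be possible with a number of copies independent of the energy [11], [12]. Tomography alone, however, does not give faithful storage [1].

We answer the question and find the cost up to constant factors. Pure Gaussian states can be stored in finitely many qubits exactly when there are more copies than modes. For example, one copy of an unknown single-mode Gaussian state needs an infinite quantum memory, while two copies of an unknown pure one do not. Above the threshold, the number of qubits at fixed $n$ is of order $\epsilon^{-1/2}$, exponentially more than the bounded theory suggests.

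The explanation is geometric. For a regular family of pure states, the memory must be able to hold all the distinguishable states within distance of order $1/\sqrt{n\epsilon}$ of the input. Under a finite-dimensionality condition, a memory of about this size also suffices. For Gaussian states, the number of such states grows exponentially with the radius. For general regular families and $n$ above a constant, the cost is finite at every error exactly when the parameter space has Yu's property A [13], [14].

Our protocols compute an estimate coherently and read out only a blurred version of it, an idea familiar from universal source coding [15] and gentle measurement [16]. They do not use local asymptotic normality. The threshold is reached with an estimator covariant under a triangular group, as in the classical covariance estimation of James and Stein [17].

Section II states the results. Sections III and IV give the protocols for regular families and for Gaussian states. Section V shows that $n\le m$ copies cannot be stored, and Section VI proves the remaining lower bounds. Section VII concludes.

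## II. Main result

The encoder of a protocol outputs a classical string of any finite length and a $D$-dimensional quantum system. Together with the decoder, it forms a channel
$$\Lambda(\rho)=\sum_yK_y\rho K_y^\dagger,\qquad \operatorname{rank}K_y\le D,\tag{1}$$
with countably many terms. Conversely, every channel of this form is a protocol. The error is
$$\sup_\theta\tfrac12\big\|\Lambda(\rho_\theta^{\otimes n})-\rho_\theta^{\otimes n}\big\|_1 .$$
Let $Q_n(\epsilon)$ be the least $\log D$ for which the error can be made at most $\epsilon$. It is also the number of ebits needed to teleport the family with free classical communication. Hilbert spaces are separable, and $c,C$ denote positive constants that may change from line to line.

We write $\rho_{z,V}$ for the $m$-mode Gaussian state with mean $z$ and covariance matrix $V$, the vacuum having $V=I/2$. Such a state is obtained by a Gaussian unitary from a product of thermal states $(1-\beta_j)\sum_k\beta_j^k|k\rangle\langle k|$. We call the $\beta_j$ its thermal parameters. No bound on displacement or squeezing is assumed anywhere.

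**Theorem 1.** *Fix the number of modes $m$.*

1. *If $n\le m$, every protocol with a finite quantum memory has error $1$ on the family of pure Gaussian states.*
2. *There are constants $c,C,\epsilon_0$, depending only on $m$, such that the family of pure Gaussian states satisfies, for all $n\ge m+1$ and $0<\epsilon\le\epsilon_0$,*
$$c\Big(\log\frac1\epsilon+\frac1{\sqrt{n\epsilon}}\Big)\le Q_n(\epsilon)\le C\Big(\log\frac1\epsilon+\frac1{\sqrt{n\epsilon}}\Big).$$
3. *For fixed $n$ and $\epsilon\to0$, one has $Q_n(\epsilon)\asymp\epsilon^{-1/2}$ for the Gaussian states with thermal parameters in $[0,\beta_{\max}]$, $\beta_{\max}<1$, if $n\ge m+1$. The same holds for the family of all Gaussian states if $n\ge144m$.*

We now turn to general families. Let $(\Theta,d)$ be a geodesic metric space, and let $N(A,s)$ be the least number of balls of radius $s$ that cover $A\subseteq\Theta$. Put
$$\Gamma(r,s)=\sup_\theta N(B(\theta,r),s).$$
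A family of pure states $\{\psi_\theta\}_{\theta\in\Theta}$ is *regular* if there are $a,b,f>0$ such that, with $d=d(\theta,\theta')$,
$$1-d^2\le|\langle\psi_\theta|\psi_{\theta'}\rangle|^2\le e^{-a\min\{d,d^2\}},\tag{2}$$
and
$$\Gamma(r,s)\le b\,(r/s)^fe^{br}\qquad(0<s\le r).\tag{3}$$
The constant $f$ plays the role of the number of parameters. The resolution of $n$ copies is $s_n=1/(2\sqrt n)$.

An *amplitude vector* is a unit vector in $\ell^2$ with nonnegative entries. Consider maps $\varphi$ from $\Theta$ to amplitude vectors such that
$$\|\varphi(\theta)-\varphi(\theta')\|^2\le\eta\quad\text{whenever } d(\theta,\theta')\le s.\tag{4}$$
Such a map describes a classical label $y$, drawn with probability $\varphi_y(\theta)^2$, that says little about nearby parameters. The label confines $\theta$ to the *window* $\mathsf W_y=\{\theta:\varphi_y(\theta)>0\}$. The *localization number* $\mathcal L(s,\eta)$ is the least value of $\sup_yN(\mathsf W_y,s)$ over all such maps. It may be infinite.

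**Theorem 2.** *For a regular family there are $C$ and $n_0$, depending only on $a,b,f$, such that for $n\ge n_0$ and $0<\epsilon\le1/4$,*
$$\log\mathcal L(s_n,121\epsilon)-C\le Q_n(\epsilon)\le\log\mathcal L(s_n,\epsilon/C)+f\log\frac1\epsilon+C .$$

One may split each window into classes of points joined by chains with steps at most $s$. This preserves (4) and gives windows of diameter at most $3s\mathcal L$. Finiteness of $\mathcal L(s,\eta)$ for all $\eta>0$ is therefore the partition-of-unity form of property A [14].

The space $\Theta$ has *finite Assouad–Nagata dimension* if there are constants $q,C$ with the following property. For every $r>0$, it is covered by $q$ collections of sets of diameter at most $Cr$, and distinct sets in the same collection are at distance at least $r$. Every connected solvable Lie group with a left-invariant Riemannian metric has this property [18, Theorem 5.3].

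**Corollary 1.** *If a regular family has a parameter space of finite Assouad–Nagata dimension, then for $n\ge n_0$ and $0<\epsilon\le c$,*
$$\log\Gamma\Big(\frac c{\sqrt{n\epsilon}},s_n\Big)-C\le Q_n(\epsilon)\le\log\Gamma\Big(\frac C{\sqrt{n\epsilon}},s_n\Big)+f\log\frac1\epsilon+C,$$
*with constants depending on the family. The lower bound needs no assumption on the dimension.*

## III. Compression of regular families of pure states

### A. Techniques used in the protocols

Let $\{M_x\}$ be a POVM with countably many outcomes, and attach an amplitude vector $\varphi(x)$ to each outcome. For a state $\rho$ and an amplitude vector $v$, put
$$\Delta(\rho,v)=\Big(\sum_x\operatorname{Tr}[\rho M_x]\,\|\varphi(x)-v\|^4\Big)^{1/2}.$$

**Lemma 1 (Gentle readout).** *There are operators $A_y$ with $\sum_yA_y^\dagger A_y=I$ and a channel $\mathcal R$ with the following property. For all $\rho$ and $v$, with $\Delta=\Delta(\rho,v)$, the maps $\mathcal I_y(\rho)=\mathcal R(A_y\rho A_y^\dagger)$ satisfy*
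$$\tfrac12\Big\|\sum_y\mathcal I_y(\rho)-\rho\Big\|_1\le\Delta,\qquad \sum_{y:\,v_y=0}\operatorname{Tr}\mathcal I_y(\rho)\le\Delta,\qquad \sum_y\|\mathcal I_y(\rho)-v_y^2\rho\|_1\le2\sqrt\Delta .$$

*Proof.* Let $J=\sum_x\sqrt{M_x}\otimes|x\rangle$, and let $\mathcal R$ be a channel inverting this isometry. Put $\Phi_y=\sum_x\varphi_y(x)\,I\otimes|x\rangle\langle x|$ and $A_y=\Phi_yJ$.

Write $\tau=J\rho J^\dagger$, $u_y=\Phi_y-v_yI$ and $E=\sum_yu_y^2$. The operator $E$ multiplies by $\|\varphi(x)-v\|^2$. Hence $\operatorname{Tr}[E\tau]$ and $\|E\tau\|_1$ are both at most $(\operatorname{Tr}[E^2\tau])^{1/2}=\Delta$. Since $\varphi(x)$ and $v$ are unit vectors, $\sum_yv_yu_y=-E/2$. Thus the first-order terms cancel:
$$\sum_y\Phi_y\tau\Phi_y-\tau=\sum_yu_y\tau u_y-\tfrac12(E\tau+\tau E).$$
This gives the first bound. The second holds because $\Phi_y=u_y$ when $v_y=0$. For the third, write $\Phi_y\tau\Phi_y-v_y^2\tau=u_y\tau\Phi_y+v_y\tau u_y$ and apply the Cauchy–Schwarz inequality. ∎

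**Lemma 2 (Storage).** *Let $\{\sigma_\lambda\}$ be states with amplitude vectors $v(\lambda)$ such that $\Delta(\sigma_\lambda,v(\lambda))\le\Delta$. Suppose that, for each $y$, the supports of the states with $v_y(\lambda)>0$ span a space $\mathsf S_y$ of dimension at most $D$. Then $\{\sigma_\lambda\}$ can be stored in $\log D$ qubits with error at most $2\Delta$.*

*Proof.* Use the following protocol.

- *Encoder.* Apply the instrument $\{A_y\}$ and record $y$. Test whether the system lies in $A_y\mathsf S_y$. If it does, store it. Otherwise store a fixed state.
- *Decoder.* Embed the memory back and apply $\mathcal R$.

On input $\sigma_\lambda$, the test leaves the state untouched whenever $v_y(\lambda)>0$. The other labels have total probability at most $\Delta$. The first bound of Lemma 1 completes the proof. ∎

The next lemma supplies the POVM. We write $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

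**Lemma 3 (Estimation).** *Let $\mathsf C_1,\mathsf C_2,\dots$ be sets of states, and let $F_{ij}$ be the supremum of $F$ between finite mixtures from $\mathsf C_i$ and from $\mathsf C_j$. Let $\varphi(i)$ be amplitude vectors, with each coordinate nonzero for only finitely many $i$. Suppose that*
$$\sum_jF_{ij}\|\varphi(i)-\varphi(j)\|\le\mu\quad\text{for all } i .$$
*Then there is a POVM on nine systems, with outcomes $j$, such that $\Delta(\rho^{\otimes9},\varphi(i))\le C\mu^2$ for all $i$ and $\rho\in\mathsf C_i$. The constant $C$ is absolute.*

The proof is in Appendix A.

We also need a counting estimate. Call a set *$s$-separated* if its points are at pairwise distance greater than $s$. Let $\{\theta_j\}$ be such a set, with $s\le1$, and write $d_{ij}=d(\theta_i,\theta_j)$. If $\lambda\ge2b$ and $\lambda s^2\ge\gamma>0$, then
$$\sum_j(1+d_{ij}/s)\,e^{-\lambda\min\{d_{ij},d_{ij}^2\}}\le C_\gamma .\tag{5}$$
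Indeed, by (3) the shell $t\le d_{ij}/s<t+1$ has at most $C(t+1)^fe^{bts}$ points. Its contribution is at most $C(t+1)^{f+1}e^{-\gamma t^2}$ if $ts\le1$, and at most $C(t+1)^{f+1}e^{-\gamma t/2}$ otherwise.

### B. The compression protocol

Put $s=s_n$ and $k=\lfloor n/9\rfloor$.

- *Preprocessing.* Take a map $\varphi$ attaining $\mathcal L(s,\eta)$, which we may assume finite. Choose a maximal $s$-separated set $\{\theta_i\}$, and call the balls $B(\theta_i,s)$ *cells*. Let $\mathsf C_i$ consist of the states $\psi_\theta^{\otimes k}$ with $\theta$ in cell $i$. In each cell, choose a maximal $(\epsilon s/2)$-separated set of *representatives*.
- *Encoder and decoder.* Take the POVM of Lemma 3 on nine blocks of $k$ copies. Run the protocol of Lemma 2 for the $n$-copy representative states, assigning $v=\varphi(\theta_i)$ to those of cell $i$.

### C. Error analysis

Let $o$ be the supremum of the absolute overlaps between $\mathsf C_i$ and $\mathsf C_j$. For $0<\delta\le1$, move each parameter to the nearest point of a maximal $\delta s$-separated subset of its cell. By (2), each mixture changes by at most $\delta$ in trace norm. The Powers–Størmer inequality [19],
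$$\|\sqrt A-\sqrt B\|_2^2\le\|A-B\|_1\qquad(A,B\ge0),\tag{6}$$
shows that their fidelity changes by at most $2\sqrt\delta$.

The new fidelity is the trace norm of the matrix of weighted overlaps. This matrix has rank at most $C\delta^{-f}$ and Hilbert–Schmidt norm at most $o$. Hence $F_{ij}\le2\sqrt\delta+C\delta^{-f/2}o$, and optimizing $\delta$ gives $F_{ij}\le Co^{1/(f+1)}$. If $d_{ij}\ge4s$, the two cells are at distance at least $d_{ij}/2$, so (2) yields
$$F_{ij}\le Ce^{-cn\min\{d_{ij},d_{ij}^2\}}.$$
For $d_{ij}<4s$, this holds after increasing $C$.

Since $\Theta$ is geodesic, (4) implies
$$\|\varphi(\theta)-\varphi(\theta')\|\le\sqrt\eta\,\big(1+d(\theta,\theta')/s\big).\tag{7}$$
For $n\ge n_0$, estimate (5) now allows $\mu=C\sqrt\eta$ in Lemma 3. The representatives are thus stored with error at most $C\eta$. Every input is within trace distance $\epsilon/4$ of a representative, so the total error is at most $C\eta+\epsilon/2$. We take $\eta=\epsilon/(2C)$.

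### D. Quantum memory cost

A window contains at most $C\mathcal L(s,\eta)$ of the points $\theta_i$, and a cell has at most $C\epsilon^{-f}$ representatives. Therefore $D\le C\epsilon^{-f}\mathcal L(s,\eta)$. This is the upper bound of Theorem 2.

Suppose now that $\Theta$ has finite Assouad–Nagata dimension. We use the standard partition of unity of a cover [14]. For each set $U$ in the cover at scale $r$, put
$$g_U(\theta)=\max\{0,\,1-2d(\theta,U)/r\}.$$
At most $q$ of these numbers are nonzero, and at least one equals $1$. Hence $\varphi=g/\|g\|$ satisfies
$$\|\varphi(\theta)-\varphi(\theta')\|\le\frac{2\sqrt{2q}}r\,d(\theta,\theta'),\qquad \operatorname{diam}\mathsf W_y\le Cr.\tag{8}$$
It follows that $\mathcal L(s,\eta)\le\Gamma(Cs/\sqrt\eta,s)$, which gives the upper bound of Corollary 1.

## IV. Compression of Gaussian states

### A. Quantum optical and geometric tools

We use the standard formulas (see, e.g., [20])
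$$\operatorname{Tr}[\rho_{z,V}\,\rho_{0,V'}]=\frac{e^{-z^T(V+V')^{-1}z/2}}{\sqrt{\det(V+V')}},\qquad F(\rho_{z,V},\rho_{0,V})=e^{-z^TV^{-1}z/8}.\tag{9}$$
As in [1], a network of beam splitters, acting orthogonally on the copy index, implements
$$\rho_{z,V}^{\otimes n}\longmapsto\rho_{\sqrt nz,V}\otimes\rho_{0,V}^{\otimes(n-1)}.\tag{10}$$

Let $\mathsf D_z$ be the displacement operator. For $L$ lower triangular with positive diagonal and $S$ real symmetric, define
$$(U_{L,S}\psi)(x)=(\det L)^{-1/2}e^{ix^TSx}\psi(L^{-1}x).$$
Up to phases, the unitaries $U_g=\mathsf D_zU_{L,S}$ form a connected solvable Lie group $G$. The map $g\mapsto U_g|0\rangle$ identifies $G$ with the pure Gaussian states.

Give $G$ the left-invariant Riemannian metric induced by the Fubini–Study metric, and let $d$ be its path distance. Then $\arccos|\langle\psi|\psi'\rangle|\le d(\psi,\psi')$, and every Gaussian unitary acts isometrically.

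Suppose that $\psi$ has mean $z$ and largest squeezing parameter $r$, so that $\|2V\|=e^{2r}$. Then
$$d(|0\rangle,\psi)\le C\,[\,r+\log(1+|z|)\,].\tag{11}$$
By the triangle inequality, it suffices to treat squeezing and displacement separately. Squeezing costs length $O(r)$. A displacement with $|z|\le1$ costs $O(|z|)$. For $|z|>1$, stretch the vacuum by a factor $|z|$ along $z$, displace it at cost $O(1)$, and undo the stretching.

### B. Case 1: pure states, $n\ge n_0$

The family is regular. The left inequality in (2) follows from the definition of $d$. For the right one, take one state to be the vacuum and put $w=e^{-r}|z|$. By (9),
$$-\ln|\langle0|\psi\rangle|^2\ge\ln\cosh r+w^2/2\ge c\min\{r+w,(r+w)^2\},$$
while (11) gives $d\le C(r+w)$.

A homogeneous manifold has bounded curvature. The Bishop–Gromov volume comparison therefore gives (3) with $f=\dim G=m^2+3m$. Corollary 1 applies by [18], and yields
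$$Q_n(\epsilon)\le C\big(\log(1/\epsilon)+1/\sqrt{n\epsilon}\big).$$

### C. Case 2: bounded thermal parameters, $n\ge m+1$

Here the constants may depend on $m$, $n$ and $\beta_{\max}$. By the Williamson and Iwasawa decompositions, each state of the family is $\rho=U_g\rho_0U_g^\dagger$, with $g\in G$. The state $\rho_0$ is centred and has covariance between $I/2$ and $CI$.

**Lemma 4.** *There is a measurement on $m+1$ copies, with outcome $\hat g\in G$, such that $\mathbf{Prob}[d(\hat g,g)>t]\le Ce^{-ct}$ for all these states.*

The proof is in Appendix B.

Round $\hat g$ to a maximal $1$-separated set $\{g_i\}$. Take $\varphi$ from (8), with Lipschitz constant $c\sqrt\epsilon$ and windows of diameter at most $C/\sqrt\epsilon$. To the input $\rho$, assign $v=\varphi(g_i)$ for some $g_i$ with $d(g,g_i)\le1$. For small enough $c$, Lemma 4 gives $\Delta(\rho^{\otimes n},v)^2\le\epsilon^2/100$.

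The element $g_i^{-1}g$ lies in a compact set, so $U_{g_i}^\dagger\rho U_{g_i}$ has mean photon number at most $C$. Truncate its $n$-th tensor power at $C/\delta^2$ photons, normalize, and apply $U_{g_i}^{\otimes n}$. The result $\sigma$ is within trace distance $\delta$ of $\rho^{\otimes n}$. It is supported in a space of dimension at most $(C/\delta^2)^{mn}$ that depends only on $i$.

Passing to $\sigma$ changes $\Delta^2$ by at most $4\delta$. With $\delta=\epsilon^2/400$, Lemma 2 gives total error at most $2\epsilon/7+2\delta\le\epsilon$. A window contains at most $e^{C/\sqrt\epsilon}$ of the points $g_i$, so $Q_n(\epsilon)=O(\epsilon^{-1/2})$.

This also covers pure states for the finitely many values $m+1\le n<n_0$, and completes the upper bound in part 2 of Theorem 1.

### D. Case 3: arbitrary Gaussian states, $n\ge144m$

Here the constants may depend on $m$ and $n$. Hot states admit no uniform truncation, so we read out only the shape of $V$ and then teleport.

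*Teleportation.* States with $V\ge e^{-R}I$, where $R\ge1$, can be stored with error $\delta$ in $O(R+\log(1/\delta))$ qubits. Indeed, teleportation [6] with two-mode squeezing $r$ applies a random displacement of covariance $e^{-2r}I$. By (9), its error is at most $Ce^{R/2-r}$.

Truncating the resource at $K$ photons per mode costs at most $C\exp(-Ke^{-2r})$. The receiving half of the truncated resource serves as the memory. Rounding the corrective displacement to precision $c\delta/\sqrt K$ makes the classical record discrete, at cost at most $\delta/3$. Both $r$ and $\log K$ can be taken of order $R+\log(1/\delta)$.

*Readout of the shape.* On positive definite $2m\times2m$ matrices, use the invariant distance
$$d(V,V')=\Big(\sum_\alpha t_\alpha^2\Big)^{1/2},$$
where the $e^{t_\alpha}$ are the eigenvalues of $V^{-1}V'$. By the Cholesky decomposition, this space is a triangular group with a left-invariant Riemannian metric. Hence (8) provides $\varphi$ with Lipschitz constant $c\sqrt\epsilon$ and windows of diameter $O(\epsilon^{-1/2})$.

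Let $\{V_i\}$ be a maximal $1$-separated set of covariance matrices of Gaussian states. Put $k=8m-1$ and $\mathsf C_i=\{\rho_{0,V}^{\otimes k}:d(V,V_i)\le1\}$.

**Lemma 5.** *For these sets, $\sup_i\sum_jF_{ij}\,d(V_i,V_j)<\infty$.*

The proof is in Appendix C. By (10) and Lemma 3, there is a POVM on $9k+1\le72m$ copies with $\Delta\le\epsilon/100$, where $v=\varphi(V_i)$ and $d(V,V_i)\le1$.

For each window containing some $V_i$, choose a Gaussian unitary that brings one such $V_i$ to Williamson form. In this frame, every covariance within distance $1$ of the window is at least $e^{-R}I$, with $R=O(\epsilon^{-1/2})$. Let $\mathcal T_y$ be teleportation of each copy in this frame, with total error $\delta=\epsilon/100$ on such states. For the other labels, use any frame.

*Protocol.* Split the copies into groups $A$ and $B$, each of size at least $72m$. Apply Lemma 1 to both, obtaining labels $y$ from $A$ and $y'$ from $B$. Then store each group in the frame found from the other, as in statistical sample splitting [21]. The channel is
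$$\sum_{y,y'}(\mathcal T_{y'}\circ\mathcal I^A_y)\otimes(\mathcal T_y\circ\mathcal I^B_{y'}),$$
and it uses $O(\epsilon^{-1/2})$ qubits.

*Error.* Write $\mathcal I_y^A(\rho_A)=v_y^2\rho_A+E_y$, and similarly for $B$. Expanding gives four sums, which we bound in trace norm using Lemma 1.

- The sum with no error term is within $4\delta$ of $\rho_A\otimes\rho_B$.
- The sum with two error terms has norm at most $4\Delta$.
- In $\sum_{y,y'}v_{y'}^2\mathcal T_{y'}(E_y)\otimes\mathcal T_y(\rho_B)$, replace $\mathcal T_y(\rho_B)$ by $\rho_B$. This costs at most $4\delta\sqrt\Delta$ for labels with $v_y>0$, and at most $2\Delta$ for the others. What remains has norm at most $\|\sum_yE_y\|_1\le2\Delta$. The last sum is symmetric.

The total error is below $\epsilon$. All the upper bounds of Theorem 1 are now proved.

## V. Necessity of more copies than modes

We prove part 1 of Theorem 1. Unused modes can be left in the vacuum, so assume $m=n$. Call the first $k=n-1$ modes *controls*, with position operators $x$. Call the last mode the *target*, with quadratures $\hat q,\hat p$.

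Let $H$ be the group generated by all displacements and by
$$e^{ix^TSx},\qquad e^{i(\xi\cdot x)\hat q+i(\zeta\cdot x)\hat p},\tag{12}$$
with $S$ symmetric and $\xi,\zeta\in\mathbb R^k$. This is a solvable group of Gaussian unitaries. For $j=1,\dots,J$, let $\psi_j$ have the controls in the vacuum and the target in the squeezed vacuum with parameter $jr$. The key fact is that $H$ hides $j$ completely.

**Lemma 6.** *If a bounded operator $A$ commutes with $h^{\otimes n}$ for all $h\in H$, then $\langle\psi_j^{\otimes n}|A|\psi_j^{\otimes n}\rangle$ does not depend on $j$.*

*Proof.* The network (10) fixes $\psi_j^{\otimes n}$ and commutes with the tensor powers of (12). After it, displacements act only on the first copy, and they act irreducibly there. Hence $A=I\otimes A'$. This settles the case $n=1$.

On the other $k$ copies, collect the control positions as the columns of a $k\times k$ matrix $X$, and the target positions in $q\in\mathbb R^k$. Almost every $X$ factors uniquely as $X=TO$, where $T$ is the Cholesky factor of $W=XX^T$ and $O$ is orthogonal. In the coordinates $(W,O,q'=Oq)$, the tensor powers of (12) become
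$$e^{i\operatorname{Tr}SW},\qquad e^{i\xi^TT\hat q'+i\zeta^TT\hat p'} .$$

The first operators generate all bounded functions of $W$. Thus $A'$ is a direct integral of operators $A'(W)$. Since $T$ is invertible, the second operators, for rational $\xi,\zeta$, act irreducibly on functions of $q'$. So $A'(W)$ acts trivially on $q'$ for almost every $W$.

Finally, the wave function of $\psi_j^{\otimes k}$ is proportional to $e^{-\operatorname{Tr}W/2}\exp(-e^{2jr}|q'|^2/2)$. It depends on $j$ only through the $q'$ factor. ∎

An element of $H$ translates $x$, multiplies by an $x$-dependent phase, and displaces the target by an $x$-dependent amount. By (9) and the Cauchy–Schwarz inequality,
$$|\langle h\psi_j|h'\psi_l\rangle|\le\delta:=(\cosh r)^{-1/2}\qquad(j\ne l,\ h,h'\in H).$$

Take a protocol (1), and let $\Pi_y$ project onto the range of $K_y$. Put
$$a_{yj}=\sup_{h\in H}\|\Pi_y(h\psi_j)^{\otimes n}\|^2,\qquad A_j=\sum_ya_{yj}K_y^\dagger K_y .$$
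For any $h_1,\dots,h_J$, the Gram matrix of the vectors $(h_j\psi_j)^{\otimes n}$ has norm at most $1+J\delta$. Therefore $\sum_ja_{yj}\le D(1+J\delta)$, and
$$\sum_jA_j\le D(1+J\delta)\,I.\tag{13}$$
If the error is $\epsilon$, every $\Psi=(h\psi_j)^{\otimes n}$ satisfies
$$1-\epsilon\le\sum_y|\langle\Psi|K_y|\Psi\rangle|^2\le\sum_y\|\Pi_y\Psi\|^2\|K_y\Psi\|^2\le\langle\Psi|A_j|\Psi\rangle .$$

A solvable group has an invariant mean. As in the Hunt–Stein argument of statistics, average $(h^{\otimes n})^\dagger A_jh^{\otimes n}$ with this mean. The resulting operators $\bar A_j$ commute with every $h^{\otimes n}$, obey (13), and have expectation at least $1-\epsilon$ in $\psi_j^{\otimes n}$.

By Lemma 6, all these expectations can be evaluated in $\psi_1^{\otimes n}$. Summing over $j$ gives
$$1-\epsilon\le D\,(1/J+\delta).$$
Letting $J$ and $r$ tend to infinity shows that $\epsilon=1$. ∎

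## VI. Optimality of the compression

### A. From a protocol to a classical label

**Lemma 7.** *Suppose that $n\ge1$ copies from a regular family are stored in dimension $D$ with error at most $\epsilon\le1/4$. Then*
$$\mathcal L(s_n,121\epsilon)\le C\,(2D)^{\lceil n_0/n\rceil}.$$

For $n\ge n_0$, this is the lower bound of Theorem 2.

*Proof.* Put $\Psi=\psi_\theta^{\otimes n}$, and write $K_y\Psi=\kappa_y\Psi+e_y$ with $e_y\perp\Psi$. The traceless operator $\Lambda(|\Psi\rangle\langle\Psi|)-|\Psi\rangle\langle\Psi|$ has operator norm at most $\epsilon$. Applying it to $\Psi$ gives
$$1-\|\kappa\|^2=\sum_y\|e_y\|^2\le\epsilon,\qquad \Big\|\sum_y\bar\kappa_ye_y\Big\|\le\epsilon.\tag{14}$$

Let primes refer to a parameter $\theta'$ with $d(\theta,\theta')\le s_n$, so that $|\langle\Psi|\Psi'\rangle|^2\ge3/4$. Trace preservation gives
$$\langle\Psi|\Psi'\rangle\big(1-\langle\kappa,\kappa'\rangle\big)=\sum_y\bar\kappa_y\langle\Psi|e'_y\rangle+\sum_y\kappa'_y\langle e_y|\Psi'\rangle+\sum_y\langle e_y|e'_y\rangle .$$
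Put $h=\|\kappa-\kappa'\|$. Exchange $\kappa$ and $\kappa'$ in the first two sums and use (14). Each of these sums has modulus at most $\epsilon+h\sqrt\epsilon$, and the third has modulus at most $\epsilon$. Hence
$$h^2\le2|1-\langle\kappa,\kappa'\rangle|\le7\epsilon+5h\sqrt\epsilon,$$
so $h\le7\sqrt\epsilon$.

Again let $\Pi_y$ project onto the range of $K_y$. If $\|\Pi_y\Psi\|^2<1/2$, then $|\kappa_y|^2\le\frac12\|K_y\Psi\|^2$, and so $|\kappa_y|\le\|e_y\|$. Set these coordinates of $(|\kappa_y|)_y$ to zero and normalize. By (14), the vector moves by at most $\sqrt\epsilon+2\epsilon\le2\sqrt\epsilon$. The resulting amplitude vector $\varphi(\theta)$ satisfies (4) with $\eta=121\epsilon$.

It remains to bound the windows. Take $M$ points of $\mathsf W_y$ that are $s_n$-separated, and put $\ell=\lceil n_0/n\rceil$. We may assume $n_0\ge4b/a$. By (2) and (5), the Gram matrix of their $n\ell$-copy states has absolute row sums at most $C$. Thus
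$$2^{-\ell}M\le\sum_{j=1}^M\big\|\Pi_y^{\otimes\ell}\psi_{\theta_j}^{\otimes n\ell}\big\|^2\le CD^\ell .$$
Balls of radius $s_n$ around a maximal separated set cover $\mathsf W_y$, which proves the lemma. ∎

### B. The volume bound

Let $\varphi$ attain $\mathcal L(s,\eta)$, with $s\le1$ and $\eta\le1/16$. Put $r=s/(4\sqrt\eta)$. By (7), every $\theta'\in B(\theta,r)$ satisfies $\|\varphi(\theta)-\varphi(\theta')\|^2\le1/4$. Hence
$$\sum_{y:\ \theta'\in\mathsf W_y}\varphi_y(\theta)^2\ge\tfrac34 .$$
Sum this over a maximal $s$-separated subset of the ball. Each window contains at most $C\mathcal L(s,\eta)$ of its points, so
$$\mathcal L(s,\eta)\ge c\,\Gamma\big(s/(4\sqrt\eta),s\big).\tag{15}$$
Together with Lemma 7, this proves the lower bound of Corollary 1.

For Gaussian states, (11) shows that the ball of radius $r$ around the vacuum contains every coherent state with $|z|\le e^{cr}-1$. Two coherent states in a common ball of radius $s\le1/2$ have overlap at least $\cos2s$, so their means differ by $O(s)$. Therefore
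$$\Gamma(r,s)\ge c\,(e^{cr}-1)/s\ge c'(r/s)\,e^{cr/2}.$$
Lemma 7 and (15) now give, for every $n$ and small $\epsilon$,
$$n_0\big(Q_n(\epsilon)+1\big)\ge\frac12\log\frac1\epsilon+\frac c{\sqrt{n\epsilon}}-C .$$
This is the lower bound in part 2 of Theorem 1. Both families in part 3 contain the pure Gaussian states, so the theorem is proved.

### C. A locally one-dimensional family with infinite cost

Take a connected simple graph of bounded degree, and give each edge length $\pi/2$. To the point at distance $t$ from $u$ on the edge $uv$, assign the state $\cos t\,|u\rangle+\sin t\,|v\rangle$. Squared overlaps lie between $1-d^2$ and $e^{-d^2/2}$, so the family is regular with $f=1$.

For an infinite path, Corollary 1 gives $Q_n(\epsilon)\asymp\log(1/\epsilon)$ for $n\ge n_0$ and small $\epsilon$.

Suppose instead that the graph contains expanders, that is, arbitrarily large finite subgraphs $\mathsf X$ with Laplacian spectral gap at least $\lambda>0$. If $Q_n(\epsilon)$ is finite, Lemma 7 gives a map $\varphi$ whose windows contain boundedly many vertices. For large $\mathsf X$, each $\varphi_y$ vanishes on at least half of $\mathsf X$. The spectral gap and (7) then yield
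$$\tfrac\lambda2|\mathsf X|\le\sum_{uv\in E(\mathsf X)}\|\varphi(u)-\varphi(v)\|^2\le Cn\epsilon\,|\mathsf X| .$$
Thus, for every $n$, one has $Q_n(\epsilon)=\infty$ whenever $\epsilon<c/n$.

## VII. Conclusion

For regular families of pure states, the quantum memory is determined, to the accuracy of Theorem 2, by how well a slowly varying classical label can localize the parameter. For pure Gaussian states, finite storage is possible exactly when $n\ge m+1$. The cost is logarithmic in $1/\epsilon$ for $\epsilon\gtrsim1/n$, and the exponential growth of the family dominates it as $\epsilon\to0$.

Several questions remain open. For Gaussian states of unbounded temperature, we have placed the threshold only between $m+1$ and $144m$. For mixed states, our upper bounds hold at fixed $n$, and we have no analogue of Theorem 2. We have also not determined how the constants in Theorem 1 depend on $m$.

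## Appendix

### A. Proof of Lemma 3

We first construct a POVM on one system whose expected loss $\|\varphi(j)-\varphi(i)\|$ is at most $\mu$ for every $\rho\in\mathsf C_i$. The argument adapts the bound of Barnum and Knill [22].

*Finitely many states.* Fix a prior on finitely many pairs $(i,\rho)$ with $\rho\in\mathsf C_i$. Let $\omega_i$ be the weighted sum of the states with index $i$, and let $p_i=\operatorname{Tr}\omega_i$. Consider the row operator $R=(\sqrt{\omega_1},\sqrt{\omega_2},\dots)$ and its polar decomposition $R=U\sqrt{\mathsf G}$. The blocks $\mathsf G_{ij}=\sqrt{\omega_i}\sqrt{\omega_j}$ have trace norm at most $\sqrt{p_ip_j}\,F_{ij}$.

Let $P_j$ project onto the $j$-th summand. The operators $UP_jU^\dagger$, completed to a POVM, give the joint probabilities
$$P(i,j)=\|(\sqrt{\mathsf G})_{ij}\|_2^2 .$$
Split the indices into two classes, and let $Z=\sum_i\pm P_i$ accordingly. Inequality (6), applied to $\mathsf G$ and $Z\mathsf GZ$, gives
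$$4\sum_{i,j\text{ separated}}P(i,j)\le2\sum_{i,j\text{ separated}}\sqrt{p_ip_j}\,F_{ij}.$$
Euclidean distance is proportional to the invariant measure of the hyperplanes separating two points. Integrating over the splittings defined by hyperplanes, we obtain
$$\sum_{i,j}P(i,j)\|\varphi(i)-\varphi(j)\|\le\sum_{i,j}\frac{p_i+p_j}2F_{ij}\|\varphi(i)-\varphi(j)\|\le\mu .$$
By the minimax theorem, a single POVM has expected loss at most $\mu$ on every pair of the finite set.

*All states.* Let the finite sets exhaust a countable dense subset of each $\mathsf C_i$. Pass to a subsequence along which every POVM element converges weakly, to $M_j$ say. For fixed $i$, the loss is at most $\sqrt2$. It tends to $\sqrt2$ as $j\to\infty$, because $\varphi(j)$ tends weakly to zero. The expected losses therefore converge to
$$\sum_j\|\varphi(i)-\varphi(j)\|\operatorname{Tr}[\rho M_j]+\sqrt2\,\operatorname{Tr}\Big[\rho\Big(I-\sum_jM_j\Big)\Big].$$
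Adding $I-\sum_jM_j$ to $M_1$ gives a POVM with expected loss at most $\mu$. The bound extends to all of $\mathsf C_i$ by continuity.

*The fourth moment.* We use the metric median of [23]. Measure nine systems independently. Among the nine vectors $\varphi(j)$, select one for which the smallest ball centred there and containing five of them has the least radius.

If five vectors lie within $t$ of $\varphi(i)$, the selected ball has radius at most $2t$ and contains one of them. The selected vector is then within $3t$ of $\varphi(i)$. By Markov's inequality, this fails with probability at most $\binom95(\mu/t)^5$. The fourth moment of the loss is thus at most $C\mu^4$. ∎

### B. Proof of Lemma 4

Apply (10) to obtain one displaced copy and $m$ centred copies. Let the columns of $X\in\mathbb R^{m\times m}$ be the positions of the centred copies. Write $X=T(W)O$, where $T(W)$ is the Cholesky factor of $W=XX^T$ and $O$ is orthogonal. With a suitable normalization of Haar measure $dO$, one has $dX=(\det W)^{-1/2}\,dW\,dO$ [24, Section 2.1]. A wave function $\Psi(X)$ thus becomes
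$$\widetilde\Psi(W,O)=(\det W)^{-1/4}\,\Psi(T(W)O)\in L^2(dW\,dO).$$
In this picture, $U_{L,S}^{\otimes m}$ acts by the normalized substitution $W\mapsto L^{-1}WL^{-T}$, followed by multiplication by $e^{i\operatorname{Tr}SW}$.

Choose a real smooth function $\chi$, compactly supported in the positive definite matrices, such that
$$\int\chi(L^{-1}WL^{-T})^2\,dL=1 .$$
Here $dL$ is left Haar measure on the triangular group, so the integral does not depend on $W$. The measurement has three steps.

1. Obtain $\hat L$ from the instrument with Kraus operators $\chi(\hat L^{-1}W\hat L^{-T})$.
2. Extend the wave function by zero to all symmetric matrices $W$. Obtain $\hat S$ by measuring the momentum $-i\nabla_W$.
3. On the displaced copy, measure the POVM formed by the vectors $\mathsf D_wU_{\hat L,\hat S}|0\rangle$ with measure $dw/(2\pi)^m$. Set $\hat z=w/\sqrt{m+1}$.

Under $U_{L,S}$, the first two outcomes change to $L\hat L$ and $S+L^{-T}\hat SL^{-1}$, which is the group law. The third step is covariant by construction. So $\hat g=(\hat z,\hat L,\hat S)$ is covariant under $G$, and we may take $g$ to be the identity.

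The columns of $X$ are then independent normal vectors with covariance between $I/2$ and $CI$. Write $\|L\|_\pm=\max\{\|L\|,\|L^{-1}\|\}$. The distance of each column from the span of the others has a bounded density, so $\mathbf{Prob}[\|X\|_\pm>t]\le C/t$. Since $\hat L^{-1}T(W)$ lies in a fixed compact set,
$$\mathbf{Prob}[\|\hat L\|_\pm>t]\le C/t .$$

Purify the centred copies, so that $\Psi$ takes values in a reference space. Then $\int\|\Psi\|^2dX=1$. Also $\int\|\nabla\Psi\|^2dX\le C$, because the momentum variances are bounded. By Plancherel's theorem, for $t\ge1$,
$$\mathbb E\big[\|\hat S\|_2^2\,;\ \|\hat L\|_\pm\le t\big]=\int_{\|L\|_\pm\le t}dL\int\big\|\nabla_W\big[\chi(L^{-1}WL^{-T})\widetilde\Psi\big]\big\|^2dW\,dO\le Ct^C .$$
To see the last bound, note that $\|W\|_\pm\le Ct^2$ on the support of the integrand. There, the derivatives of $\chi(L^{-1}WL^{-T})$, of $\ln\det W$ and of $T(W)$ are bounded by powers of $t$. The Haar measure of the region of integration is also bounded by a power of $t$.

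Markov's inequality gives $\mathbf{Prob}[\|\hat S\|_2>u]\le C/t+Ct^C/u^2$. Taking $t$ to be a small power of $u$ makes this at most $Cu^{-c}$.

Given $(\hat L,\hat S)$, the outcome $\hat z$ is a centred normal vector. Its covariance, like that of $U_{\hat L,\hat S}|0\rangle$, is polynomially bounded in $\|\hat L\|_\pm$ and $\|\hat S\|_2$. Hence both the mean and the covariance of $U_{\hat g}|0\rangle$ have power-law tail bounds. By (11), its distance from the vacuum has an exponential tail. ∎

### C. Proof of Lemma 5

Write $\rho_V=\rho_{0,V}$. A thermal mode of variance $\nu\ge1/2$ has eigenvalues $\beta(\nu)^l/(\nu+\frac12)$, where $\beta(\nu)=(2\nu-1)/(2\nu+1)$. One checks that $\beta(2\nu)^2\ge\beta(\nu)$. Comparing eigenvalues in the Williamson basis gives
$$\rho_V\le2^m\rho_{2V},\qquad \sqrt{\rho_V}\le3^m(\det V)^{1/4}\rho_{2V}.\tag{16}$$

If $d(V,V_i)\le1$, then $V\le6V_i-V\le16V$. The normal density with covariance $6V_i-V$ is therefore at least $16^{-m}$ times the one with covariance $V$. Averaging displacements of $\rho_V$ over these densities gives
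$$\rho_{6V_i}\ge16^{-m}\rho_{2V}\ge32^{-m}\rho_V .$$
Every mixture from $\mathsf C_i$ is thus at most $C\rho_{6V_i}^{\otimes k}$. Fidelity is monotone in each positive argument, so $F_{ij}\le C\,F(\rho_{6V_i},\rho_{6V_j})^k$.

Hölder's inequality gives $F(\rho,\sigma)^2\le\operatorname{Tr}[\sqrt\rho\sqrt\sigma]$. By (9) and (16),
$$F(\rho_V,\rho_{V'})^2\le C\,\frac{(\det V\det V')^{1/4}}{\sqrt{\det(V+V')}}=C\prod_\alpha\big(2\cosh\tfrac{t_\alpha}2\big)^{-1/2}.$$
Hence $F_{ij}\le C\exp\big(-\frac k8\sum_\alpha|t_\alpha|\big)$, where the $e^{t_\alpha}$ are the eigenvalues of $V_i^{-1}V_j$.

In polar coordinates around $V_i$, the invariant volume has density proportional to
$$\prod_{\alpha<\alpha'}\sinh\frac{|t_\alpha-t_{\alpha'}|}2\le\exp\Big(\frac{2m-1}2\sum_\alpha|t_\alpha|\Big)$$
(see [24, Section 3.2]). The balls of radius $1/2$ around the $V_j$ are disjoint and have equal volume, and the ordered $t_\alpha$ vary by at most a constant on each ball. Consequently,
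$$\sum_jF_{ij}\,d(V_i,V_j)\le C\int_{\mathbb R^{2m}}(1+|t|)\exp\Big(-\Big[\frac k8-\frac{2m-1}2\Big]\sum_\alpha|t_\alpha|\Big)\,dt .$$
For $k=8m-1$ the bracket equals $3/8$, so the integral is finite. It does not depend on $i$. ∎
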